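\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\Test}{\mathit{TestOut}}
\newcommand{\FindMin}{\mathit{FindMin}}
\newcommand{\FindAny}{\mathit{FindAny}}
\newcommand{\Find}{\mathit{Find}}
\newcommand{\Build}{\mathit{Build}}
\newcommand{\Cut}{\mathit{Cut}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\title{A simpler proof that an MST can be built and repaired\\ with $o(m)$ communication when nodes know their neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network of $n$ nodes with ID's of polynomial size and edge weights in $\{1,\dots,u\}$. A message has $O(\log(n+u))$ bits, and each node knows $n$, its own and its neighbors' ID's, and the weights of its edges. King, Kutten and Thorup showed that if the network is synchronous and all nodes start together, then with high probability a minimum spanning forest (MST) can be built with $O(n\log^2 n/\log\log n)$ time and messages, and a spanning forest (ST) with $O(n\log n)$, using $O(\log(n+u))$ bits of working memory per node. We give a short, self-contained proof of this theorem for all $u$. It uses one search for weights of every size, analyzed by one potential function. The only probabilistic inequalities needed are Markov's and the union bound.

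The same procedures give their theorem on repairing a forest in an asynchronous network, one update at a time. For the MST, the $O(n\log n/\log\log n)$ cost of a deletion now holds in the worst case rather than in expectation, and the repair is still correct with high probability.
\end{abstract}

\section{Introduction}

A spanning tree lets a network of $n$ nodes and $m$ edges broadcast with $n-1$ messages, so one would like to build it cheaply too. The algorithm of Gallager, Humblet and Spira \cite{GHS} builds a minimum spanning forest (MST) with $O(m+n\log n)$ messages. For restricted classes of algorithms, $\Omega(m)$ messages are needed even for an arbitrary spanning forest (ST) \cite{AGPV}. In 2015, King, Kutten and Thorup \cite{KKT} removed the dependence on $m$ for randomized algorithms in which nodes know their neighbors' ID's. The purpose of this paper is to prove their results more simply.

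\medskip

We work in the model of \cite{KKT}. The network is an undirected graph, not necessarily connected. Nodes have distinct positive integer ID's, bounded by a fixed polynomial in $n$, and private random bits. Edge weights lie in $\{1,\dots,u\}$, where $u$ is arbitrary and need not be known. A node knows its ID and, for each incident edge, the weight and the ID at the other end. A {\it word} is a string of $O(\log(n+u))$ bits, and a message is one word sent over one edge.

The network {\it maintains} a forest if exactly the edges of that forest are marked, each at both endpoints. Working memory excludes a node's table of incident edges and their marks, and incoming messages are read one at a time. In a {\it synchronous} network a message takes one round. In an {\it asynchronous} network delays are arbitrary but finite, and the longest delay is the unit of time. ``W.h.p.'' means with probability at least $1-n^{-c}$, for any constant $c\geq 1$ fixed in advance. We prove:

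\begin{theorem}[{\cite[Theorem 1.1]{KKT}}]\label{t:build}
Suppose the network is synchronous, and all nodes know $n$ and start in the same round. Then w.h.p.\ an MST can be constructed with $O(n\log^2 n/\log\log n)$ time and messages, and an ST with $O(n\log n)$ time and messages. Each node uses $O(\log(n+u))$ bits of working memory.
\end{theorem}

\begin{theorem}[{cf.\ \cite[Theorem 1.2]{KKT}}]\label{t:repair}
Suppose an asynchronous network maintains an MST or an ST, each node knows an upper bound on $n$ that is polynomial in $n$, and each update is processed before the next arrives. After an edge is deleted or its weight is raised, w.h.p.\ the MST can be repaired with $O(n\log n/\log\log n)$ time and messages in the worst case, and the ST with $O(n)$ in expectation. After an edge is inserted or its weight is lowered, either can be repaired deterministically with $O(n)$ time and messages. Each node uses $O(\log(n+u))$ bits of working memory during a repair and none between repairs.
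\end{theorem}

Both theorems reduce to finding an edge, or the lightest edge, with exactly one endpoint in a given tree $T$. The unit of cost is the {\it broadcast-and-echo} \cite{GHS}. In it, a node $x$ sends a word down $T$. Then every other node combines its own data with the replies of its children and sends one word to its parent. This takes fewer than $2|T|$ messages and time units, and needs no clock.

The difficult part is to find the lightest edge with $O(\log n/\log\log n)$ broadcast-and-echoes when a single weight may fill a message. We write each weight with $k\approx\sqrt{\log n}$ digits, so that one digit from each of $k$ random edges fits in a word. We use these digits as pivots to narrow an interval of weights, and follow the quantity
\[
(\hbox{number of edges in the interval})\cdot k^{\,\hbox{\scriptsize number of undetermined digits}}.
\]
Each step multiplies its expectation by at most $4/k$. This one inequality accounts for long weights, unlucky pivots and unreliable tests, and Markov's inequality turns it into a high probability bound.

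\medskip
\noindent
{\bf Other previous work}

\smallskip
\noindent
{\it The original proof:} The closest work is \cite{KKT} itself. We keep its plan, Bor\r{u}vka's algorithm with a search in each tree, and its names for the procedures. We also take from it the idea of packing many weak tests into one word and confirming the outcome with a strong one, and the idea, from its appendix, of truncated random pivots. Our $\FindAny$ is essentially theirs. None of their lemmas is assumed. The simplifications are these.
\begin{itemize}[noitemsep]
\item The original has one search for polynomial weights, a capped version of it that succeeds with constant probability, and another search, with a two-pass sampler, for larger weights. Here there is one search. It samples in one pass, has a fixed bound on its length, and succeeds w.h.p. This search and its analysis are our main contribution.
\item The original has two tests for an outgoing edge. One rests on Thorup's distinguisher theorem \cite{Thorup} and the other on set equality testing \cite{BK}. Here one test, with an elementary proof, serves both purposes.
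\item The original elects leaders in every phase, and for the ST it must detect and break cycles. It treats many and few trees separately, with Chernoff bounds, and then adapts that analysis to the broken cycles. Here trees merge by a standard coin-flipping rule, which needs no election and creates no cycle. One expectation bound covers both the MST and the ST.
\end{itemize}

\noindent
{\it Similar techniques:} Cancelling the edges inside a tree goes back to \cite{AGM,KKM}. The hash function in our test is the powering construction of Alon, Goldreich, H{\aa}stad and Peralta \cite{AGHP}. Isolating one element by pairwise independent hashing is due to Valiant and Vazirani \cite{VV}. Our sampler is a form of weighted reservoir sampling \cite{Chao}. Merging by coin flips is the ``random mate'' method of parallel computing (see \cite{MR}); Augustine et al.\ \cite{NCC} already combined it with the search of \cite{KKT} in another model.

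\smallskip
\noindent
{\it MST and ST construction:} The lightest outgoing edge can also be found by binary search on the weight (see \cite{MK}), or by repeatedly drawing an outgoing edge and discarding the heavier ones \cite{PRS}. These methods are simple, but they take a logarithmic number of steps and so do not give Theorem~\ref{t:build}. Later work treats asynchronous construction \cite{MK} and trades messages for time \cite{GK,GP,IKM}. We know of no earlier simplification that keeps the full bounds.

\medskip
\noindent
{\bf Definitions and Organization}

\smallskip
\noindent
{\it Definitions:} We write $\lg$ for $\log_2$, and all intervals are intervals of integers. Fix an even integer $\lambda=\Theta(\log n)$ such that
\[
\lambda\geq 256,\qquad \lambda\geq 4(c+1)\lg n,\qquad\hbox{every ID fits in $\lambda/2$ bits.}
\]
In particular $n^2\leq 2^\lambda$. The node that starts a procedure computes $\lambda$ from its bound on $n$ and includes it in its broadcasts.

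The {\it number} $\num(e)<2^\lambda$ of an edge $e$ consists of its smaller ID followed by its larger ID, each written with $\lambda/2$ bits. Its {\it key} is $\key(e)=2^\lambda\,\mathrm{weight}(e)+\num(e)$. Keys are distinct, and their order does not depend on $\lambda$. ``Lighter'' and ``the MST'' refer to this order. We use two textbook facts: the lightest edge leaving any set of nodes is in the MST, and an edge is in the MST if and only if no path of lighter edges joins its endpoints.

Throughout, $x$ is the node that starts a procedure and $T$ is the maximal marked tree containing it. An edge is {\it outgoing} if it has exactly one endpoint in $T$, and $\Cut$ is the set of outgoing edges. Let $\F$ be the field with $2^{2\lambda}$ elements, written as strings of $2\lambda$ bits so that addition is bitwise XOR. To agree on a representation, nodes use the lexicographically first irreducible binary polynomial of degree $2\lambda$, which trial division finds in $O(\lambda)$ space.

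\smallskip
\noindent
{\it Organization:} Section~\ref{s:test} gives the test. Section~\ref{s:mst} proves both theorems for the MST, and Section~\ref{s:st} proves them for the ST. In every procedure a node scans its edges one at a time and stores a constant number of words, so we do not return to the memory bound.

\section{TestOut}\label{s:test}

\begin{observation}\label{o:xor}
Let $f$ map edges to words of equal length, and suppose either endpoint of $e$ can compute $f(e)$ from a word chosen by $x$. Then $x$ can learn $\bigoplus_{e\in\Cut}f(e)$ with one broadcast-and-echo.
\end{observation}

Indeed, let each node XOR the values of its incident edges with the replies of its children. An edge with both endpoints in $T$ is included twice and cancels.

Call an interval {\it occupied} if it contains the key of an outgoing edge. For an interval $I$ and an integer $1\leq s\leq\lambda$, the test is as follows.

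\medskip
\noindent
$\Test(I,s)$: Node $x$ draws $\alpha,\beta\in\F$ independently and uniformly. It applies Observation~\ref{o:xor}, where $f(e)$ is the first $s$ bits of $\beta\alpha^{\num(e)}$ if $\key(e)\in I$, and zero otherwise. The test is {\it positive} if the result is nonzero, and {\it negative} otherwise.

\begin{lemma}\label{l:test}
If $I$ is not occupied, $\Test(I,s)$ is negative. If $I$ is occupied, it is negative with probability at most $2^{1-s}$.
\end{lemma}

\begin{proof}
The result is the first $s$ bits of $\beta P(\alpha)$, where $P(z)=\sum z^{\num(e)}$, summed over the outgoing edges with key in $I$. If $I$ is not occupied, then $P=0$. Otherwise $P$ is a nonzero polynomial of degree less than $2^\lambda$, so $P(\alpha)=0$ with probability at most $2^\lambda/|\F|\leq 2^{-s}$. If $P(\alpha)\neq0$, then $\beta P(\alpha)$ is uniform, and its first $s$ bits vanish with probability $2^{-s}$.
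\end{proof}

Several intervals can be tested in one broadcast-and-echo by using the same $\alpha,\beta$ and concatenating the replies, provided that the description of the intervals and the replies each fit in a word. We never need these tests to be independent of one another.

\section{MST Build and Repair}\label{s:mst}

\subsection{Integer edge weights of any size}

Let
\[
k=\lceil\sqrt\lambda\,\rceil\geq16,\qquad t=\lceil 2k+4\lambda/\lg k\rceil=O(\log n/\log\log n).
\]
With one broadcast-and-echo, $x$ learns the largest key of an edge incident to $T$. If there is no such edge, it returns $\emptyset$. Otherwise it takes the least $b$ for which this key is below $2^{kb}$. We write each integer in $[0,2^{kb})$ as $k$ {\it digits} of $b$ bits. Since $kb=O(\log(n+u))$, any $k$ digits fit in a word.

The search keeps an interval $I\subseteq[0,2^{kb})$. The integers in $I$ have a longest common prefix of digits. Let $r(I)$ be the number of digits after this prefix, so $r(I)=0$ exactly when $|I|=1$. If $r(I)>0$, the first digit after the prefix is called the {\it next digit}; it is a nondecreasing function on $I$.

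A {\it candidate} is a pair $(v,e)$ where $v\in T$, the edge $e$ is incident to $v$, and $\key(e)\in I$. Its key and next digit are those of $e$. The edge need not be outgoing, so every node can list its own candidates. Let $M(I)\leq n^2$ be the number of candidates.

\begin{lemma}\label{l:sample}
If $r(I)>0$ and $M(I)>0$, then with one broadcast-and-echo $x$ can obtain the next digits of $k$ independent, uniformly random candidates.
\end{lemma}

\begin{proof}
A {\it record} is a count together with a list of $k$ digits, and it fits in a word. A candidate with next digit $d$ starts as the record $(1;d,\dots,d)$. Two records with counts $p$ and $q$ are merged into one with count $p+q$ by copying each position, independently, from the first with probability $p/(p+q)$ and otherwise from the second. Each node merges the records of its candidates and its children, one at a time, and echoes the result, if there is one.

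At any moment, imagine filling each of $k$ positions independently, by picking an existing record with probability proportional to its count and copying that position from it. Performing a merge first does not change the distribution of the outcome, whichever two records are merged. At the start the outcome has the distribution claimed, and at the end it is the list held by $x$.
\end{proof}

For each digit drawn, the integers of $I$ with that next digit form an interval, which we call a {\it block}. The maximal subintervals of $I$ that meet no block are {\it gaps}. The blocks and gaps partition $I$ into at most $2k+1$ {\it pieces}.

\medskip
\noindent
{\bf $\FindMin(x)$} \{{\it looks for the lightest outgoing edge}\}
\begin{enumerate}[noitemsep]
\item Determine $b$ and set $I\leftarrow[0,2^{kb})$.
\item Repeat $t$ times, stopping early if $|I|=1$:
\begin{enumerate}[noitemsep]
\item Draw $k$ digits by Lemma~\ref{l:sample}. They cut $I$ into pieces.
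\item Run $\Test(J,k)$ on all pieces $J$ together.
\item If some piece is positive, let $J$ be the lowest such piece and run $\Test([0,\min J),\lambda)$. If this is negative, set $I\leftarrow J$.
\end{enumerate}
\item If $I$ consists of a single key, return the edge with that key. Otherwise return $\emptyset$.
\end{enumerate}

\noindent
{\bf Proof of correctness}

\begin{lemma}\label{l:min}
$\FindMin$ uses at most $3t+1$ broadcast-and-echoes and always returns an outgoing edge or $\emptyset$. If $\Cut\neq\emptyset$, it returns the lightest outgoing edge with probability at least $1-2^{-\lambda/2}$.
\end{lemma}

\begin{proof}
Step 2(b) is one broadcast-and-echo, because $I$ and the $k$ digits describe the pieces, and the reply has at most $(2k+1)k=O(\lambda)$ bits. This gives the cost. The interval $I$ is only ever replaced by a positive piece, which is occupied. Hence $M(I)>0$ throughout, and any edge returned is outgoing.

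Now let $z$ be the key of the lightest outgoing edge, and define
\[
\Phi(I)=\begin{cases}M(I)\,k^{r(I)}&\hbox{if $z\in I$ and $|I|>1$,}\\ 0&\hbox{otherwise.}\end{cases}
\]
Passing to a subinterval never increases $\Phi$. We claim that an iteration which starts with $I$ ends with an interval $I'$ such that
\begin{equation}\label{e:drop}
\E[\Phi(I')]\leq\frac4k\,\Phi(I).
\end{equation}
We may assume $\Phi(I)>0$. Let $M=M(I)$, and let $J^*$ be the piece containing $z$. No interval below $J^*$ is occupied, so if $J^*$ is positive then $I'=J^*$. We bound the contributions of three cases to $\E[\Phi(I')]$.

\smallskip\noindent
{\it $J^*$ is negative.} By Lemma~\ref{l:test} this has probability at most $2^{1-k}\leq1/k$, so it contributes at most $\Phi(I)/k$.

\smallskip\noindent
{\it $J^*$ is a positive block.} Then $r(I')\leq r(I)-1$, so this contributes at most $\Phi(I)/k$.

\smallskip\noindent
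{\it $J^*$ is a positive gap.} Sort the candidates of $I$ by key. Fix one, and suppose the stretch of the list from it to the candidate with key $z$, both included, has length $j$. It can lie in a gap together with $z$ only if none of these $j$ candidates was drawn, which has probability $(1-j/M)^k$. Each value of $j$ arises for at most two candidates. So this case contributes at most
\[
k^{r(I)}\sum_{j=1}^M2\Big(1-\frac jM\Big)^k\;\leq\;2k^{r(I)}\int_0^M\Big(1-\frac yM\Big)^k dy\;=\;\frac{2\,\Phi(I)}{k+1}.
\]
Adding the three cases proves \eqref{e:drop}.

Initially $\Phi\leq2^\lambda k^k$, and $4/k\leq k^{-1/2}$. So at the end $\E[\Phi]\leq2^\lambda k^{k-t/2}\leq2^{-\lambda}$. Since $\Phi$ is a nonnegative integer, it ends at $0$ except with probability $2^{-\lambda}$. In that case either $I=\{z\}$, as desired, or $z\notin I$.

An iteration can lose $z$ only by choosing a piece $J$ above $z$ and then finding the occupied interval $[0,\min J)$ negative. This has probability at most $2^{1-\lambda}$. As $t\leq2\lambda$ and $\lambda\geq256$, the total probability of failure is at most $(2t+1)2^{-\lambda}\leq2^{-\lambda/2}$.
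\end{proof}

\subsection{Impromptu repairs of MST}\label{s:repair}

Let $e=\{x,y\}$ be the updated edge, where $x$ has the smaller ID. Recall that an edge is in the MST exactly when no path of lighter edges joins its endpoints. Hence deleting $e$ or raising its weight removes no other edge from the MST, and inserting $e$ or lowering its weight brings no other edge into it.

\paragraph{Deletion or weight increase.} If $e$ was unmarked, nothing changes. Otherwise $x$ and $y$ unmark it; if $e$ still exists, $x$ waits for $y$ to confirm this. The only MST edge now missing is the lightest edge leaving the tree $T$ of $x$, if there is one. Node $x$ runs $\FindMin$ and broadcasts the result. The endpoint in $T$ of the returned edge, after passing the broadcast on, marks the edge and tells the other endpoint to do so. By Lemma~\ref{l:min}, this takes $O(nt)$ time and messages in the worst case and fails with probability at most $2^{-\lambda/2}\leq n^{-c}$.

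\paragraph{Insertion or weight decrease.} If $e$ is marked, nothing changes. Otherwise $x$ broadcasts the ID of $y$. Each echo reports whether $y$ is in the sender's subtree and, if so, the heaviest edge on the path from the sender to $y$. If $y\notin T$, then $e$ is marked. If $y\in T$ and the heaviest edge $e'$ on the tree path from $x$ to $y$ is heavier than $e$, then a second broadcast-and-echo tells the endpoints of $e'$ to unmark it as the echo passes, and $e$ is marked. This is deterministic and takes $O(n)$ time and messages.

\medskip
This proves Theorem~\ref{t:repair} for the MST.

\subsection{Building an MST}\label{s:build}

We state the construction so that it also serves for the ST. Let $\Find$ be any procedure that uses at most $R\geq1$ broadcast-and-echoes, always returns an outgoing edge or $\emptyset$, and returns an edge with probability at least $2/9$ whenever $\Cut\neq\emptyset$. A {\it fragment} is a maximal marked tree. Each fragment has one {\it leader}. Initially no edge is marked and every node is a leader.

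\medskip
\noindent
{\bf $\Build$} \{{\it $18\lambda$ phases, each as follows}\}
\begin{enumerate}[noitemsep]
\item Each leader runs $\Find$.
\item Each leader flips a fair coin and broadcasts the coin and the result of $\Find$ to its fragment. If the result is an edge, its endpoint in the fragment takes over as leader.
\item All nodes wait until $2n(R+1)$ rounds of the phase have passed. Then each leader that has an edge and whose coin is tails sends a request over that edge. In the next round the receiver accepts if the coin of its own fragment is heads. On acceptance, both mark the edge and the sender ceases to be a leader.
\end{enumerate}

\begin{lemma}\label{l:build}
$\Build$ uses $O(nR\log n)$ time and messages. The marked edges always form a forest, and at the end this is a spanning forest with probability at least $1-n2^{-\lambda}$.
\end{lemma}

\begin{proof}
Fragments are disjoint, so a phase takes $O(nR)$ time and messages. Every accepted edge joins a tails fragment to a heads fragment, and each tails fragment has at most one. So fragments merge in disjoint stars. No cycle forms, and each star keeps exactly one leader, that of its center.

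Let $X$ be the number of fragments minus the number of connected components of the network. A fragment with no outgoing edge is a whole component, so at least $X$ fragments have an outgoing edge. Each of these finds one with probability at least $2/9$. The coins are independent of the edges found, so its edge is then requested and accepted with probability $1/4$. Each acceptance lowers $X$ by one. Hence a phase multiplies $\E[X]$ by at most $1-1/18$, and at the end
\[
\Pr[X\geq1]\leq\E[X]\leq n(1-1/18)^{18\lambda}\leq n2^{-\lambda}.\qedhere
\]
\end{proof}

Take $\Find=\FindMin$ and $R=3t+1$. The cost is $O(n\log^2n/\log\log n)$. There are at most $18\lambda n$ calls to $\FindMin$. If none of them fails, every marked edge is the lightest edge leaving some fragment, so it is in the MST. If the marked forest also spans, it is the MST. By Lemmas~\ref{l:min} and~\ref{l:build}, the probability of failure is at most
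\[
18\lambda n\,2^{-\lambda/2}+n2^{-\lambda}\leq n2^{-\lambda/4}\leq n^{-c}.
\]
This proves Theorem~\ref{t:build} for the MST.

\section{Unweighted edges}\label{s:st}

\subsection{Finding some outgoing edge}

If any outgoing edge will do, three applications of Observation~\ref{o:xor} suffice. Node $x$ draws $\alpha,\beta\in\F$ independently and uniformly. Let $h(e)=\alpha\cdot\num(e)+\beta$, computed in $\F$ and read as an integer in $[0,2^{2\lambda})$. The values of $h$ on two distinct edges are independent and uniform, because they determine $(\alpha,\beta)$. For $0\leq i\leq2\lambda$, let $C_i=\{e\in\Cut: h(e)<2^i\}$.

\medskip
\noindent
{\bf $\FindAny(x)$} \{{\it looks for an outgoing edge}\}
\begin{enumerate}[noitemsep]
\item Compute the parities of $|C_0|,\dots,|C_{2\lambda}|$. If all are even, return $\emptyset$.
\item For the least $i$ with $|C_i|$ odd, compute $z=\bigoplus_{e\in C_i}\num(e)$.
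\item Compute the parity of $|\{e\in\Cut:\num(e)=z\}|$. If it is odd, return the edge numbered $z$. Otherwise return $\emptyset$.
\end{enumerate}

\noindent
{\bf Proof of correctness}

\begin{lemma}\label{l:any}
$\FindAny$ uses at most three broadcast-and-echoes and always returns an outgoing edge or $\emptyset$. If $\Cut\neq\emptyset$, it returns an edge with probability at least $2/9$.
\end{lemma}

\begin{proof}
Step 3 ensures that a returned edge is outgoing. Suppose $\Cut\neq\emptyset$. The expectation $\E|C_j|=|\Cut|\,2^{j-2\lambda}$ doubles with each increase of $j$, from less than $1/3$ to at least $1$. Fix $j$ for which it equals some $\mu\in(1/3,2/3]$, and let $Y=|C_j|$. The quantity $Y-Y(Y-1)$ is $1$ if $Y=1$ and at most $0$ otherwise. So, by pairwise independence,
\[
\Pr[Y=1]\geq\E[Y]-\E[Y(Y-1)]\geq\mu-\mu^2\geq2/9.
\]
If $C_j=\{e\}$, then Step 2 selects a nonempty $C_i\subseteq C_j$. Thus $z=\num(e)$, and $e$ is returned.
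\end{proof}

\subsection{Building an ST}

Apply Lemma~\ref{l:build} with $\Find=\FindAny$ and $R=3$. The cost is $O(n\log n)$, and the probability of failure is at most $n2^{-\lambda}\leq n^{-c}$. This completes the proof of Theorem~\ref{t:build}.

\subsection{Repairing an ST}

Weight changes and deletions of unmarked edges need no action. An inserted edge $\{x,y\}$ is marked if $y\notin T$, which is decided as in Section~\ref{s:repair}.

When a marked edge is deleted, its endpoint $x$ with the smaller ID runs $\Test([0,\infty),\lambda)$. If the test is negative, $x$ stops; by Lemma~\ref{l:test}, it stops wrongly with probability at most $2^{1-\lambda}\leq n^{-c}$. If the test is positive, an outgoing edge certainly exists, and any such edge rejoins the two parts of the old tree. Then $x$ repeats $\FindAny$ until an edge is returned, and has it marked. By Lemma~\ref{l:any} the expected number of calls is at most $9/2$, so the expected time and number of messages are $O(n)$. This completes the proof of Theorem~\ref{t:repair}.

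\section{Open problems and conclusions}

The bounds of \cite{KKT} follow, for weights of any size, from a count of the roots of a polynomial and three short expectation calculations: one for the search, one for merging and one for isolating an edge. We have not improved the construction bounds. In particular, our argument does not answer the question, raised in \cite{KKT}, of whether the lightest outgoing edge can be found nearly as cheaply as an arbitrary one.

\end{document}
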